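\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\title{A critical liquidity for testing volatility dynamics in non-stationary illiquid assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when volatility dynamics can be told apart from non-stationary illiquidity by any statistical procedure. Under the null hypothesis, the latent returns are independent and unimodal at zero. Their distributions, and the possibly endogenous mechanism that replaces them by zeros, may change arbitrarily at each date. Under the alternative, a stationary ergodic process is observed on independently selected dates. We show that every such process has a critical trading probability $g^*$. At or below $g^*$, no test has power exceeding its level, whatever the sample size. Above $g^*$, a single test that is valid in finite samples is consistent. We then locate $g^*$ for ARCH($\infty$) processes with a positive first weight. With Student innovations, $g^*>0$ for GARCH models of any order with nonnegative coefficients and a positive first GARCH coefficient, IGARCH included. At low liquidity, such data have exactly the law of a mixture of independent returns censored by trading costs. In contrast, $g^*=0$ for Student models with hyperbolically decaying weights summing to at most one, and for Gaussian innovations. For the Student GARCH(1,1) model with coefficients $\alpha,\beta>0$ and $\nu>2$ degrees of freedom, $g^*$ equals $(1+\Delta)^{-1/2}$ up to universal constant factors, where $\Delta=\nu\,|1-\beta/\{(\nu-2)\alpha\}|$. For fixed coefficients, $g^*\sim\sqrt{\pi/\nu}$ as $\nu\to\infty$.
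\end{abstract}

\section{Introduction}

A volatility model is usually fitted once the powers of the returns have been found to be serially correlated. This diagnostic is fragile, because structural changes in the variance produce the same symptom (Mikosch and St\u{a}ric\u{a}, 2004). Patilea and Ra\"{\i}ssi (2021) identified a second source of confusion for illiquid stocks. When the probability of a zero return moves over time, independent returns can look like an IGARCH or a long memory process. They proposed corrected autocorrelations under two kinds of conditions. First, the trading probability and the variance are piecewise Lipschitz in rescaled time. Second, the distribution of a standardized non-zero return is the same at all dates.

Regularity in time is also the basis of the tests of Patilea and Ra\"{\i}ssi (2014) and Chronopoulos, Giraitis and Kapetanios (2022) for liquid assets. Sucarrat and Gr{\o}nneberg (2022) and Francq and Sucarrat (2023) allow time-varying or non-stationary zeros, but they estimate a given volatility model. However, a standard explanation of zero returns is that the price moves only when the latent return exceeds a trading cost (Lesmond, Ogden and Trzcinka, 1999). A cost that changes over time alters the shape of the non-zero returns, and it need not change smoothly. This leaves a basic question open. Is the confusion between illiquidity and volatility dynamics a defect of particular statistics, or is it a property of the data?

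Our answer is that this depends on the liquidity, and that the dependence takes the form of a threshold. We keep one restriction, namely that the latent returns are unimodal at zero, and we drop all regularity in time. Each stationary ergodic process, observed on independently selected dates, then has a critical trading probability $g^*$. Below it, the confusion cannot be removed by any test. Above it, the confusion disappears asymptotically. The existence of $g^*$ follows from a separation argument, and the main work is to locate it. Under the conditions of Sections \ref{sec:memory} and \ref{sec:garch}, we obtain the following results.
\begin{itemize}
\item With Student-type tails and geometrically decaying ARCH weights, $g^*>0$. Trading costs then reproduce the entire law of the observations, although no shock has any effect on later volatility.
\item With Student innovations and weights that sum to at most one but decay more slowly than geometrically, $g^*=0$. The same holds for Gaussian innovations and any weights.
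\item For the Student GARCH(1,1) model, we find the order of $g^*$ uniformly in all the parameters, and its exact constant when the innovations are nearly Gaussian.
\end{itemize}
Thus IGARCH and long memory, which are often grouped together as long-run effects, fall on opposite sides. Illiquidity can imitate a Student IGARCH(1,1) process exactly, but not a stationary Student FIGARCH process.

We know of no earlier result of this kind for financial returns, but several ideas come from elsewhere. The threshold is analogous to the detection loophole in Bell experiments, where undetected outcomes allow a conditionally independent model to mimic forbidden correlations (Pearle, 1970; Garg and Mermin, 1987). Our zeros are missing not at random. Cutbill and Tabri (2022) prove an impossibility result for Kendall's $\tau$ under such missingness, and Ma et al.\ (2024) study estimation with iid data of this type. The link between testability and convex hulls is due to Le Cam and Kraft (Kraft, 1955); see Larsson, Ramdas and Ruf (2026) for its general form. Our GARCH(1,1) representation starts from the gamma filter of Smith and Miller (1986) and Shephard (1994), which corresponds to $\Delta=0$ and no intercept, a case in which zeros play no role. For general weights we use a positivity argument for polymer expansions (Gruber and Kunz, 1971; Dobrushin, 1996). A truncation device in the spirit of Foss and Korshunov (2007) handles the slowly decaying weights.

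Section \ref{sec:frame} sets out the testing problem and introduces $g^*$. Section \ref{sec:memory} compares short and long memory, and Section \ref{sec:garch} treats the GARCH(1,1) model. Numerical values are given in Section \ref{sec:num}, and Section \ref{sec:concl} concludes. The proofs follow the references.

\section{The framework of the study and the critical liquidity}\label{sec:frame}

We observe $r_t=a_t\widetilde r_t$, $t=1,\dots,n$, where $\widetilde r_t$ is a latent return and $a_t\in\{0,1\}$ indicates a price change. A function is called unimodal at zero if it is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

\subsection{Independent returns with an arbitrary zero mechanism}

\begin{assumption}[Null hypothesis $\mathcal H_0$]\label{a:null}
The pairs $(a_t,\widetilde r_t)$ are independent over $t$, and each $\widetilde r_t$ has a density that is unimodal at zero.
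\end{assumption}

The variance, the tails, the trading probability and the dependence between $a_t$ and $\widetilde r_t$ may all vary freely with $t$. Some restriction on the shape is needed, since any distribution is a mixture of products of point masses. Our impossibility results hold for the following much smaller model.

\begin{example}[Trading costs, $\mathcal H_{tc}$]
The $\widetilde r_t$ are independent and uniform on $[-b_t,b_t]$, and $a_t=\mathbf 1\{|\widetilde r_t|>c_t\}$. The scales $b_t>0$ and the costs $c_t\ge0$ are deterministic.
\end{example}

\subsection{Volatility dynamics observed with zeros}

\begin{assumption}[Alternative]\label{a:alt}
We have $\widetilde r_t=v(t/n)X_t$, where $(X_t)$ is strictly stationary and ergodic. The $a_t$ are independent of each other and of $(X_t)$, and $P(a_t=1)=g(t/n)$. The functions $v>0$ and $g\in[0,1]$ are piecewise continuous on $(0,1]$.
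\end{assumption}

The independence of $(a_t)$ and $(X_t)$ is also assumed in the power analysis of Patilea and Ra\"{\i}ssi (2021). Let $P_\gamma^k$ be the law of $(r_1,\dots,r_k)$ when $v\equiv1$ and $g\equiv\gamma$. The \emph{critical liquidity} of $(X_t)$ is
$$
g^*=\sup\{\gamma\in[0,1]:\ P^k_\gamma\text{ is a mixture of laws from $\mathcal H_0$ for every }k\}.
$$
Let $g_{tc}$ be defined in the same way with $\mathcal H_{tc}$ in place of $\mathcal H_0$. Then $g_{tc}\le g^*$.

\begin{theorem}\label{th:threshold}
Let Assumption \ref{a:alt} hold and let $\alpha_0\in(0,1)$.
\begin{itemize}
\item[(i)] If $\sup g\le g^*$, then for every $n$ the law of $(r_1,\dots,r_n)$ is a mixture of laws from $\mathcal H_0$. Hence every test of level $\alpha_0$ for $\mathcal H_0$ has power at most $\alpha_0$. If $\sup g<g_{tc}$, the same is true for $\mathcal H_{tc}$.
\item[(ii)] There is a sequence of tests, depending only on $\alpha_0$, with level at most $\alpha_0$ under $\mathcal H_0$ for every $n$ and with the following property. Its power tends to one whenever $g(u_0)>g^*$ at some continuity point $u_0\in(0,1)$ of $g$ and $v$.
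\end{itemize}
\end{theorem}

In case (i), all statistics, including all corrected power autocorrelations, are distributed as under a mixture of null models. This does not contradict the consistency of the smoothing-based tests, because the null paths in the mixture are not required to be smooth.

\begin{remark}[A testable implication]
Under $\mathcal H_0$, the density of $|\widetilde r_t|$ is nonincreasing. For $0<x_1<x_2$, its mass on $[x_1,x_2]$ is therefore at most $(x_2-x_1)/x_1$ times its mass on $[0,x_1]$. Hence
\begin{equation}\label{band}
P(x_1\le|r_t|\le x_2)\le 1-x_1/x_2 .
\end{equation}
By independence, the band may be chosen using all the other returns. So the size of a return cannot be guessed too precisely from its neighbours. A zero return counts as a miss, and this is why illiquidity conceals dependence.
\end{remark}

\section{Short-run and long-run volatility effects}\label{sec:memory}

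\begin{assumption}[ARCH($\infty$) dynamics]\label{a:arch}
The strictly stationary and ergodic process $(X_t)$ satisfies
$$
X_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega+\sum_{j\ge1}\phi_jX_{t-j}^2\in(0,\infty)\quad a.s.,
$$
with $\omega\ge0$, $\phi_j\ge0$ and $\phi_1>0$. Each $\eta_t$ is independent of $(X_s)_{s<t}$ and has density $F(x^2)$, where $F$ is positive and twice continuously differentiable on $[0,\infty)$.
\end{assumption}

Put $L(u)=-2uF'(u)/F(u)$. For Gaussian innovations, $L(u)=u$. For unit variance Student innovations with $\nu>2$ degrees of freedom,
$$
L(u)=\frac{(\nu+1)u}{\nu-2+u}.
$$

\subsection{Geometrically decaying weights}

\begin{assumption}[Regular heavy tails]\label{a:tail}
The function $L$ extends holomorphically to a sector $|\arg u|<\vartheta$, on which $|L(u)|\le K\min(1,|u|)$ for some constant $K$.
\end{assumption}

All the Student laws above satisfy this assumption with $\vartheta=\pi/2$.

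\begin{theorem}\label{th:short}
Let Assumptions \ref{a:arch} and \ref{a:tail} hold. Suppose that only finitely many $\phi_j$ are non-zero, or that $B^{-1}\rho^j\le\phi_j\le B\rho^j$ for all $j$ and some $B\ge1$, $\rho\in(0,1)$. Then $g^*\ge g_{tc}>0$.
\end{theorem}

\begin{example}[GARCH and IGARCH models]
Consider a strictly stationary GARCH model of any order, with nonnegative coefficients, $\alpha_1>0$, $\beta_1>0$ and $\sum\beta_j<1$. Then $\phi_j=\sum_i\alpha_iU_{j-i}$, where $\sum_{j\ge0} U_jz^j=(1-\sum\beta_jz^j)^{-1}$ and $U_j=0$ for $j<0$. Let $\rho$ solve $\sum\beta_j\rho^{-j}=1$. The aperiodic renewal sequence $(U_j\rho^{-j})_{j\ge0}$ is positive and has a positive limit. Hence the weights satisfy the condition of Theorem \ref{th:short}. No moment of $X_t$ is required.
\end{example}

\subsection{Slowly decaying weights and Gaussian innovations}

If $L'>0$ on $(0,\infty)$, there is a unique $u_*$ with $L(u_*)=1$, because $L(0)=0$ and $F(x^2)$ is integrable.

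\begin{theorem}\label{th:long}
Let Assumption \ref{a:arch} hold. Then $g^*=0$ in each of the following cases.
\begin{itemize}
\item[(i)] $L'>0$ on $(0,\infty)$, $u_*\sum\phi_j<1$, and $\sum\phi_jz^j=\infty$ for every $z>1$.
\item[(ii)] The innovations are Gaussian.
\end{itemize}
\end{theorem}

\begin{example}[Long memory]
For Student innovations, $u_*=(\nu-2)/\nu<1$. Thus (i) covers all hyperbolically decaying weights with $\sum\phi_j\le1$. In particular, it covers the FIGARCH model of Baillie, Bollerslev and Mikkelsen (1996), whenever it satisfies Assumption \ref{a:arch}; see Douc, Roueff and Soulier (2008) on existence. These effects are consistently detectable at every positive trading probability.
\end{example}

The two theorems differ in what the future can reveal about a large shock. With geometric weights, later returns of ordinary size erase its trace. With slowly decaying weights, they can carry an unbounded amount of information about its size, and \eqref{band} eventually fails.

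\section{The Student GARCH(1,1) case}\label{sec:garch}

Let $\sigma_t^2=\omega+\alpha X_{t-1}^2+\beta\sigma_{t-1}^2$ with $\omega,\alpha,\beta>0$, and let the innovations be unit variance Student with $\nu>2$ degrees of freedom. Assume that $E\log(\beta+\alpha\eta_t^2)<0$. This is the stationarity condition of Nelson (1990), and it holds whenever $\alpha+\beta\le1$. Define
$$
\kappa=\frac{(\nu-2)\alpha}{\beta},\qquad \Delta=\nu\left|1-\frac1\kappa\right| .
$$

\begin{theorem}\label{th:garch}
For this model the following statements hold.
\begin{itemize}
\item[(i)] There is a universal constant $C$ such that
$$
\frac{1}{1+\min\{\Delta,\sqrt{3\Delta/2}\}}\ \le\ g_{tc}\ \le\ g^*\ \le\ \frac{C}{\sqrt{1+\Delta}} .
$$
\item[(ii)] If $\kappa>1+1/\nu$ or $\kappa<\nu^2/(\nu+2)^2$, then $g^*<1$.
\item[(iii)] If $\nu\to\infty$ and $\kappa\to\infty$, for instance with $\alpha$ and $\beta$ fixed, then
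$$
g_{tc}\sim g^*\sim\sqrt{\pi/\nu}.
$$
\end{itemize}
\end{theorem}

The order of the threshold depends on the coefficients only through $\alpha/\beta$. The persistence $\alpha+\beta$ has no separate influence on it. For fixed $\nu$ and $\alpha/\beta\to0$, the threshold is of order $\sqrt{\alpha/\beta}$. The bounds are two-sided for every null hypothesis lying between $\mathcal H_{tc}$ and $\mathcal H_0$, so the order does not depend on which of them is chosen.

\begin{remark}[Gaussian latent returns]
The uniform law in $\mathcal H_{tc}$ is not essential. Its density on $[-b,b]$ is at most $\sqrt{\pi e/2}<2.07$ times the $\mathcal N(0,b^2)$ density. Hence, when $\sup g<g_{tc}/2.07$, the data are also a mixture of null models with Gaussian latent returns, in which $a_t$ depends on $\widetilde r_t$.
\end{remark}

\section{Numerical illustrations}\label{sec:num}

Table \ref{tab} evaluates Theorem \ref{th:garch} for some common parameter values. Consider the IGARCH model in the fifth row. If the price changes with probability at most one quarter, no sample size allows this model to be distinguished from independent returns with trading costs. If the trading probability is close enough to one, it can be distinguished from the whole of $\mathcal H_0$.

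\begin{table}[h]
\centering
\caption{Lower bounds from Theorem \ref{th:garch}(i), rounded down.}\label{tab}
\begin{tabular}{|c|c|c||c|c|c|c|}\hline
$\alpha$&$\beta$&$\nu$&$\kappa$&$\Delta$&bound on $g_{tc}$&$g^*<1$ by (ii)\\\hline
0.10&0.80&8&$3/4$&$8/3$&0.33&\\
0.10&0.80&10&1&0&1&\\
0.05&0.90&8&$1/3$&16&0.16&yes\\
0.10&0.90&10&$8/9$&$5/4$&0.44&\\
0.10&0.90&7&$5/9$&$28/5$&0.25&yes\\
0.10&0.90&14&$4/3$&$7/2$&0.30&yes\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

When only unimodality is assumed, the liquidity of an asset determines whether its volatility dynamics are testable. For heavy-tailed GARCH processes observed below the threshold, any evidence of volatility feedback rests on assumptions about how costs and variances evolve. For the long memory processes of Theorem \ref{th:long}, such assumptions are in principle unnecessary.

The results concern identification, and they have some limits. The test in Theorem \ref{th:threshold}(ii) is a theoretical construction. Our upper bounds exploit rare configurations of returns, so detection may need very long samples. The constant $C$ produced by the proof is very large, and the exact value of $g^*$ at fixed parameters remains unknown in general. Finally, with Student innovations, weights such as $\rho^jj^{-2}$ with $\rho<1$ are not covered by Theorems \ref{th:short} and \ref{th:long}.

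\section*{References}
\begin{description}
\item[]{\sc Baillie, R.T., Bollerslev, T., and Mikkelsen, H.O.} (1996) Fractionally integrated generalized autoregressive conditional heteroskedasticity. \textit{Journal of Econometrics} 74, 3--30.
\item[]{\sc Chronopoulos, I., Giraitis, L., and Kapetanios, G.} (2022) Choosing between persistent and stationary volatility. \textit{Annals of Statistics} 50, 3466--3483.
\item[]{\sc Cutbill, O.R., and Tabri, R.V.} (2022) The impossibility of testing for dependence using Kendall's $\tau$ under missing data of unknown form. \texttt{arXiv:2202.11895}.
\item[]{\sc Dobrushin, R.L.} (1996) Estimates of semi-invariants for the Ising model at low temperatures. \textit{AMS Translations, Series 2} 177, 59--81.
\item[]{\sc Douc, R., Roueff, F., and Soulier, P.} (2008) On the existence of some ARCH($\infty$) processes. \textit{Stochastic Processes and their Applications} 118, 755--761.
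\item[]{\sc Foss, S., and Korshunov, D.} (2007) Lower limits and equivalences for convolution tails. \textit{Annals of Probability} 35, 366--383.
\item[]{\sc Francq, C., and Sucarrat, G.} (2023) Volatility estimation when the zero-process is nonstationary. \textit{Journal of Business and Economic Statistics} 41, 53--66.
\item[]{\sc Garg, A., and Mermin, N.D.} (1987) Detector inefficiencies in the Einstein-Podolsky-Rosen experiment. \textit{Physical Review D} 35, 3831--3835.
\item[]{\sc Gruber, C., and Kunz, H.} (1971) General properties of polymer systems. \textit{Communications in Mathematical Physics} 22, 133--161.
\item[]{\sc Hoeffding, W.} (1963) Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58, 13--30.
\item[]{\sc Kraft, C.} (1955) Some conditions for consistency and uniform consistency of statistical procedures. \textit{University of California Publications in Statistics} 2, 125--141.
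\item[]{\sc Larsson, M., Ramdas, A., and Ruf, J.} (2026) A complete characterization of testable hypotheses. \texttt{arXiv:2601.05217}.
\item[]{\sc Lesmond, D.A., Ogden, J.P., and Trzcinka, C.A.} (1999) A new estimate of transaction costs. \textit{Review of Financial Studies} 12, 1113--1141.
\item[]{\sc Ma, T., Verchand, K.A., Berrett, T.B., Wang, T., and Samworth, R.J.} (2024) Estimation beyond missing (completely) at random. \texttt{arXiv:2410.10704}.
\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378--390.
\item[]{\sc Nelson, D.B.} (1990) Stationarity and persistence in the GARCH(1,1) model. \textit{Econometric Theory} 6, 318--334.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2014) Testing second order dynamics for autoregressive processes in presence of time-varying variance. \textit{Journal of the American Statistical Association} 109, 1099--1111.
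\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. \texttt{arXiv:2104.04472}.
\item[]{\sc Pearle, P.M.} (1970) Hidden-variable example based upon data rejection. \textit{Physical Review D} 2, 1418--1425.
\item[]{\sc Shephard, N.} (1994) Local scale models: state space alternative to integrated GARCH processes. \textit{Journal of Econometrics} 60, 181--202.
\item[]{\sc Smith, R.L., and Miller, J.E.} (1986) A non-Gaussian state space model and application to prediction of records. \textit{Journal of the Royal Statistical Society B} 48, 79--88.
\item[]{\sc Sucarrat, G., and Gr{\o}nneberg, S.} (2022) Risk estimation with a time-varying probability of zero returns. \textit{Journal of Financial Econometrics} 20, 278--309.
\end{description}

\section*{Proofs}

Let $\mathcal Q$ be the set of probability measures on $[-\infty,\infty]$ whose restriction to $\mathbb R\setminus\{0\}$ is bounded by $f(x)dx$, for some $f\ge0$ that is unimodal at zero and satisfies $\int f\le1$. The members of $\mathcal Q$ without mass at $\pm\infty$ are exactly the laws of one return under $\mathcal H_0$. Indeed, we may take $\int f=1$, and a sub-density $q\le f$ is obtained by trading with probability $q(\widetilde r_t)/f(\widetilde r_t)$.

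The set $\mathcal Q$ is convex. It is stable under rescaling and under the thinning $Q\mapsto\lambda Q+(1-\lambda)\delta_0$. It is also weakly compact: since $f(x)\le1/|x|$, Helly's selection theorem and Fatou's lemma provide a dominating function for any weak limit. Consequently the set $\mathcal C_k$ of mixtures of products $Q_1\otimes\dots\otimes Q_k$, with $Q_t\in\mathcal Q$, is convex and weakly compact. If such a mixture has no mass at infinity, neither do almost all of its components.

\begin{proof}[Proof of Theorem \ref{th:threshold}]
(i) By thinning, the set of $\gamma$ such that $P_\gamma^k\in\mathcal C_k$ for all $k$ is an interval containing $0$. It is closed, because $\gamma\mapsto P^k_\gamma$ is continuous. Hence $P^n_{g^*}\in\mathcal C_n$. Rescaling and thinning each coordinate gives the law of the sample. The power of a test is then an average of rejection probabilities under the null. The same operations preserve mixtures of laws from $\mathcal H_{tc}$, since $\delta_0$ corresponds to $c_t\ge b_t$.

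(ii) For each $k$, fix a countable uniformly dense set of continuous functions $\psi:[-\infty,\infty]^k\to[0,1]$, and put $m(\psi)=\max_{R\in\mathcal C_k}\int\psi\,dR$. Enumerate as $(k_j,\psi_j,I_j)_{j\ge1}$ all the triples in which $I_j\subset(0,1)$ is an interval with rational endpoints. Let $\bar\psi_j$ be the average of $\psi_j(r_{t+1},\dots,r_{t+k_j})$ over the $N_j$ windows contained in $nI_j$. Reject if, for some $j\le n$ with $N_j\ge k_j$,
$$
\bar\psi_j>m(\psi_j)+\left\{\frac{\log(2^j/\alpha_0)}{2\lfloor N_j/k_j\rfloor}\right\}^{1/2}.
$$
Under $\mathcal H_0$, each summand has mean at most $m(\psi_j)$. The summands split into $k_j$ groups, each consisting of at least $\lfloor N_j/k_j\rfloor$ independent terms. Hoeffding's (1963) exponential bound within each group, and Jensen's inequality across the groups, show that the $j$th event has probability at most $\alpha_02^{-j}$.

Now let $g(u_0)>g^*$. Write $a_t=\mathbf 1\{U_t\le g(t/n)\}$, with $(U_t)$ iid uniform and independent of $(X_t)$. The process $r'_t=v(u_0)\mathbf 1\{U_t\le g(u_0)\}X_t$ is ergodic, and for some $k$ its $k$-dimensional law is not in $\mathcal C_k$. By the Hahn-Banach theorem, some $\psi$ in our family satisfies $E\psi(r'_1,\dots,r'_k)=m(\psi)+3\epsilon$ with $\epsilon>0$. The function $\psi$ is uniformly continuous, and $g$ and $v$ are continuous at $u_0$. So, for a small enough interval $I$ around $u_0$, the averages of $\psi$ over $nI$ computed from $(r_t)$ and from $(r_t')$ differ by at most $\epsilon$ with probability tending to one. The ergodic theorem shows that the triple $(k,\psi,I)$ leads to rejection with probability tending to one.
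\end{proof}

The next two lemmas give the lower and the upper bounds on $g^*$, respectively. We say that a probability density $q$ on $(0,\infty)$ has \emph{cost at most $M$} if, for some positive measure $\mu$,
$$
q(x)=\int\mathbf 1\{c<x<b\}\,\mu(dc,db)\quad\text{a.e.},\qquad\int b\,d\mu\le M .
$$
This property is invariant under rescaling.

\begin{lemma}\label{l:cost}
(a) A continuously differentiable density $q$ has cost at most $1+\int x\{q'(x)\}_+dx$. The density proportional to $x^m$ on $(0,b)$, $m>0$, has cost at most $m+1$.

(b) Suppose that, for every $n$, the law of $(X_1,\dots,X_n)$ is a mixture of products of symmetric laws whose absolute values have cost at most $M$. Then $g_{tc}\ge1/M$.
\end{lemma}

\begin{proof}
(a) Write $q=\int_0^\infty\mathbf 1\{q>l\}dl$, and split each set $\{q>l\}$ into its component intervals $(c,b)$. The lengths $b-c$ contribute $\int q=1$. For almost every $l$, the positive left endpoints are the points where $q=l$ and $q'>0$. By the area formula, they contribute $\int x(q')_+dx$. For the power density, use the intervals $(c,b)$ with weight $q'(c)dc$. The total is $b\,q(b-)=m+1$.

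(b) Under the trading cost law with parameters $(c,b)$, the non-zero part of $|r_t|$ has density $b^{-1}\mathbf 1\{c<x<b\}$. Mix these laws with weights $M^{-1}b\,\mu(dc,db)$, and give the remaining weight to $\delta_0$. The result is the symmetric law associated with $q$, thinned with probability $1/M$. Apply this to each factor of each product.
\end{proof}

Let $h\ge0$ have a positive and finite integral on $(0,\infty)$, and let $S$ have density proportional to $h$. We call $h$ \emph{admissible} if
$$
g^*\,\mathrm{Law}(\pm\sqrt S)+(1-g^*)\delta_0\in\mathcal Q,
$$
where the sign is fair and independent of $S$. Admissibility is preserved by rescaling and by non-zero $L^1$ limits. By \eqref{band}, it implies
\begin{equation}\label{adm}
g^*P(s_1\le S\le s_2)\le1-\sqrt{s_1/s_2}.
\end{equation}
If $g^*=1$, the density of $\pm\sqrt S$ must equal its dominating function. In that case $s^{1/2}h(s)$ is nonincreasing for every continuous admissible $h$.

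\begin{lemma}\label{l:cond}
Let Assumption \ref{a:arch} hold with $F$ nonincreasing, and suppose that $g^*>0$. For $N\ge1$ and $e_1,\dots,e_N>0$, put $\xi_t(s)=\phi_{t+1}+\phi_ts+\sum_{j=1}^{t-1}\phi_{t-j}e_j$. Then the following function is admissible:
\begin{equation}\label{hN}
s\longmapsto s^{-1/2}F(s/\phi_1)\prod_{t=1}^N\xi_t(s)^{-1/2}F\{e_t/\xi_t(s)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be an event of positive probability that depends on $(X_t)_{t\in J}$, where $J$ is finite and $0\notin J$. Take $g\equiv g^*$ and $v\equiv1$. Condition on the event that the returns in $J$ are non-zero and satisfy $A$. By Theorem \ref{th:threshold}(i), the conditional law of $r_0$ is a mixture of members of $\mathcal Q$. Thus
$$
g^*P(X_0\in\cdot\mid A)+(1-g^*)\delta_0\in\mathcal Q .
$$
Apply this to the cells of increasing finite partitions that generate $\sigma(X_t:t\le N,\ t\ne0)$. By martingale convergence and the closedness of $\mathcal Q$, the conditional density of $X_0^2$ given this $\sigma$-field is almost surely admissible.

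Fix a typical value of $(X_t)_{t\le-2}$, and write $X_{-1}^2=T$ and $X_t^2=Te_t$ for $1\le t\le N$. The conditional density of $X_0^2/T$ is proportional to \eqref{hN}, with $F(s/\phi_1)$ replaced by $F\{s/(\phi_1+w_0/T)\}$ and $\xi_t$ replaced by $\xi_t+w_t/T$. Here $w_t<\infty$ collects the intercept and the fixed past. This function is admissible for Lebesgue almost all $(T,e_1,\dots,e_N)$.

It is also $L^1$-continuous in $(1/T,e_1,\dots,e_N)\in[0,\infty)\times(0,\infty)^N$. For the leading factor this follows from Scheff\'e's lemma. The $t$th factor of the product is continuous and bounded by $e_t^{-1/2}$, since $xF(x^2)\le1$. Letting $T\to\infty$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:short}]
Condition on $(X_t)_{t\le0}$, and put $y_t=X_t^2$, $x_t=\sigma_t^2$ and $z_t=x_t+y_t$. Then $x_t=w_t+\sum_{s=1}^{t-1}\phi_{t-s}y_s>0$, with constants $w_t\ge0$. The signs of the $X_t$ are fair and independent of $y=(y_1,\dots,y_n)$. The density of $y$ is
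$$
e^{G(y)}\prod_{t=1}^ny_t^{-1/2}z_t^{-1/2},\qquad G=\sum_{t=1}^n\Psi(y_t/x_t),\qquad\Psi(u)=\log F(u)+\tfrac12\log(1+u).
$$
Define $\tau_t=y_t/z_t$, $\varpi_{ts}=\phi_{t-s}y_s/x_t$ for $s<t$, and $\varpi_{tt}=1$. Note that $\sum_{s\le t}\varpi_{ts}\le2$.

\emph{Step 1: the total influence of one return is bounded.} We claim that
\begin{equation}\label{infl}
\sum_{t\ge s}\varpi_{ts}\tau_t\le\Lambda ,
\end{equation}
where $\Lambda$ does not depend on $n$, $s$, $y$ or the past. This is clear if finitely many weights are non-zero. Otherwise, let $Y_t=\sum_{j=s}^{t-1}\rho^{-j}y_j$ for $t>s$. Then $x_t\ge\rho^tY_t/B$ and $z_t\ge\rho^tY_{t+1}/B$, so that
$$
\varpi_{ts}\tau_t\le B^3Y_{s+1}\left(Y_t^{-1}-Y_{t+1}^{-1}\right).
$$
The sum telescopes, and we can take $\Lambda=1+B^3$.

\emph{Step 2: mixed derivatives.} We may assume that $\vartheta\le\pi/2$. On the sector, $|u\Psi'(u)|\le K_1\min(1,|u|)$. Hence there are $\delta,K_2>0$, depending only on $F$, such that
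$$
\left|\Psi\left(u\,\frac{1+\zeta_2}{1+\zeta_1}\right)-\Psi(u)\right|\le K_2\frac u{1+u}
$$
for all $u>0$ and all complex $\zeta_1,\zeta_2$ of modulus at most $\delta$. For a set $S$ of dates, write $y_S=\prod_{s\in S}y_s$ and $\partial_S=\prod_{s\in S}\partial/\partial y_s$. Since $x_t$ is affine in $y_1,\dots,y_{t-1}$, Cauchy's estimates give, for nonempty $S\subset\{1,\dots,t\}$,
$$
|y_S\partial_S\Psi(y_t/x_t)|\le K_2\,|S|!\,\delta^{-|S|}\,\tau_t\prod_{s\in S}\varpi_{ts}.
$$
The sum of the last product over all sets $S\ni s$ of size $k$ is at most $\varpi_{ts}2^{k-1}/(k-1)!$. Put $w(S)=(-1/m)^{|S|}y_S\partial_SG$. By \eqref{infl},
\begin{equation}\label{KP}
\sum_{S\ni s}2^{|S|-1}|w(S)|\le K_2\Lambda\sum_{k\ge1}k4^{k-1}(\delta m)^{-k}\le\frac12 ,
\end{equation}
provided that $m$ is large enough. The choice of $m$ depends only on $F$ and $\Lambda$.

\emph{Step 3: positivity.} Let $H=e^G\prod_ty_t^{-m}$. For $V\subset\{1,\dots,n\}$, Fa\`a di Bruno's formula gives
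$$
(-1)^{|V|}y_V\partial_VH=m^{|V|}H\,Z(V),\qquad Z(V)=\sum_{\mathcal S}\prod_{S\in\mathcal S}w(S).
$$
The sum runs over all families $\mathcal S$ of pairwise disjoint nonempty subsets of $V$, and the empty family contributes $1$. We show by induction on $|V|$ that $Z(V)\ge\frac12Z(V\setminus\{s\})>0$ for every $s\in V$. We have
$$
Z(V)=Z(V\setminus\{s\})+\sum_{S:\,s\in S\subset V}w(S)Z(V\setminus S).
$$
The induction hypothesis gives $0<Z(V\setminus S)\le2^{|S|-1}Z(V\setminus\{s\})$, and \eqref{KP} completes the step.

Thus $(-1)^{|V|}\partial_VH\ge0$ for all $V$. The function $\prod_tz_t^{-1/2}$ has the same property, because each $z_t$ is affine with nonnegative coefficients. By Leibniz's rule, so does $\widetilde H=H\prod_tz_t^{-1/2}$.

\emph{Step 4: the mixture.} By \eqref{KP}, $|y_s\partial_sG|\le m/2$. Hence $\widetilde H$ tends to zero when any nonempty set of coordinates tends to infinity. Integrating $\partial_1\cdots\partial_n\widetilde H$ over boxes, we find that the density of $y$ equals
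$$
\int\prod_{t=1}^n\left[y_t^{m-1/2}\mathbf 1\{y_t<\zeta_t\}\right](-1)^n\partial_1\cdots\partial_n\widetilde H(\zeta)\,d\zeta .
$$
This is a mixture of product laws under which $|X_t|$ has density proportional to $x^{2m}$ on $(0,\sqrt{\zeta_t})$. After mixing over the past, Lemma \ref{l:cost} gives $g_{tc}\ge1/(2m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
In both cases $F$ is decreasing. Suppose that $g^*>0$. By \eqref{adm}, it suffices to find admissible functions whose normalized laws converge to the point mass at $1$.

(i) In Lemma \ref{l:cond}, choose recursively $e_t=u_*\xi_t^*$, where $\xi_t^*=\xi_t(1)$. Then
\begin{equation}\label{ren}
\xi_t^*=\phi_{t+1}+\phi_t+u_*\sum_{j=1}^{t-1}\phi_{t-j}\xi^*_j .
\end{equation}
Put $\varpi_t=\phi_t/\xi_t^*\in[0,1]$. The function \eqref{hN} is proportional to $s^{-1/2}F(s/\phi_1)e^{-\Sigma_N(s)}$, where
$$
\Sigma_N(s)=\sum_{t=1}^N\chi\{1+\varpi_t(s-1)\},\qquad\chi(x)=-\log\frac{x^{-1/2}F(u_*/x)}{F(u_*)} .
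$$
We have $\chi'(x)=\{1-L(u_*/x)\}/(2x)$. So $\chi$ decreases on $(0,1)$ and increases on $(1,\infty)$, with $\chi(1)=0$ and $\chi''(1)>0$.

Let $V_N=\sum_{t\le N}\varpi_t^2$. There are $c',C'>0$ such that, for all $\epsilon\le1/2$, we have $\Sigma_N(s)\ge c'\epsilon^2V_N$ if $|s-1|\ge\epsilon$, and $\Sigma_N(s)\le C'\epsilon^2V_N$ if $|s-1|\le\epsilon$. The laws therefore concentrate at $1$ as soon as $V_N\to\infty$. It remains to show that $\varpi_t\not\to0$.

Suppose on the contrary that $\varpi_t\to0$. Let $B_1=\sum\phi_t<1/u_*$. By \eqref{ren}, the sequence $(\xi_t^*)$ is summable. For an integer $l$ and $z\ge1$, define
$$
A(z)=\sum_t\xi_t^*z^{\min(t,l)},\qquad B(z)=\sum_t\phi_tz^{\min(t,l)} .
$$
The weights $z^{\min(t,l)}$ are bounded, nondecreasing and submultiplicative. Hence \eqref{ren} gives $A\le2B+u_*AB$.

Fix $B_2\in(B_1,1/u_*)$, and put $A_2=2B_2/(1-u_*B_2)$ and $\epsilon=(B_2-B_1)/(3A_2)$. Choose $t_0$ such that $\phi_t\le\epsilon\xi_t^*$ for $t>t_0$. Then choose $z_0>1$ such that $\sum_{t\le t_0}\phi_tz_0^t\le B_1+\epsilon A_2$. If $B(z)=B_2$ for some $z\in[1,z_0]$, then $A(z)\le A_2$, and so $B(z)\le B_1+2\epsilon A_2<B_2$. This is impossible. Since $B(\cdot)$ is continuous and $B(1)<B_2$, we obtain $B(z_0)<B_2$ for every $l$. Letting $l\to\infty$ gives $\sum\phi_tz_0^t<\infty$, contrary to the assumption.

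(ii) Take $N=1$ and $e_1=\lambda^2$, and substitute $s=\lambda x$. With $x'=x+\phi_2/(\phi_1\lambda)$, the function \eqref{hN} is proportional to
$$
(xx')^{-1/2}\exp\left\{-\frac{\lambda}{2\phi_1}\left(x'+\frac1{x'}\right)\right\}.
$$
The function $x'+1/x'$ has its unique minimum at $1$, and $(xx')^{-1/2}e^{-x'-1/x'}$ is bounded by a constant times $x^{-1/2}e^{-x}$. Hence these laws concentrate at $1$ as $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:garch}]
Put $p=\nu/2>1$, $\bar p=p\max(1,1/\kappa)$ and $D=\bar p-p$. Thus $D=\Delta/2$ if $\kappa<1$, and $D=0$ otherwise. Let $y_t=X_t^2$, $x_t=(\nu-2)\sigma_t^2$ and $w=(\nu-2)\omega$. Then $x_{t+1}=w+\beta(x_t+\kappa y_t)$. Given the past, $y_t$ has density
$$
C_\nu\,y^{-1/2}x_t^p(x_t+y)^{-p-1/2}.
$$

\emph{Step 1: a family of infinitely divisible laws.} For $x>0$, let
$$
\Phi(x)=x^{-D}(x+1)^{-p-1/2}(x+\kappa)^{\bar p}.
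$$
Then $-\Phi'(x)/\Phi(x)=\int_0^\infty e^{-xy}\{\frac12e^{-y}+k(y)\}dy$, where $k(y)=D+pe^{-y}-\bar pe^{-\kappa y}$ and $k(0)=0$.

If $\kappa<1$, then $k'(y)=p(e^{-\kappa y}-e^{-y})\ge0$, so $k$ increases to $\Delta/2$. If $\kappa\ge1$, then $k(y)=p(e^{-y}-e^{-\kappa y})$ is nonnegative and unimodal, with maximum at most $p(1-1/\kappa)=\Delta/2$.

It follows that, for $\lambda>0$, the function $u\mapsto\Phi(\lambda+u)/\Phi(\lambda)$ is the Laplace transform of $Y=Y^0+\sum_iV_i$. Here $Y^0$ is gamma with shape $1/2$ and rate $1+\lambda$. The $V_i$ are the points of an independent Poisson process with finite intensity $J(y)dy/y$, where $J(y)=e^{-\lambda y}k(y)$.

Let $q_\lambda$ be the density of $Y$. The function $\varphi(y)=\Phi(\lambda)e^{\lambda y}q_\lambda(y)$ does not depend on $\lambda$, and its Laplace transform is $\Phi$. Near infinity, $x^{1/2}\Phi(x)$ is analytic in $1/x$. Termwise inversion therefore shows that $\varphi$ is smooth on $(0,\infty)$. By homogeneity,
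\begin{equation}\label{key}
y^{-1/2}x^{-D}(x+y)^{-p-1/2}(x+\kappa y)^{\bar p}=y^{-1}\Phi(x/y)=\int_0^\infty e^{-\xi x}\varphi(\xi y)\,d\xi .
\end{equation}

\emph{Step 2: the mixture.} Let $\mathcal L_n(x;y_1,\dots,y_n)$ be the density of $(y_1,\dots,y_n)$ given $x_1=x$. We claim that
\begin{equation}\label{mix}
\mathcal L_n(x;y_1,\dots,y_n)=x^{\bar p}\int e^{-\theta x}\prod_{t=1}^n\xi_tq_{\lambda_t}(\xi_ty_t)\,d\mu_n ,
\end{equation}
for a positive measure $\mu_n$ on the positive parameters $(\theta,\xi_1,\lambda_1,\dots,\xi_n,\lambda_n)$ that does not depend on $x$. For $n=0$, take $d\mu_0=\theta^{\bar p-1}d\theta/\Gamma(\bar p)$.

For the induction step, put $z=x+\kappa y$, so that
$$
\mathcal L_{n+1}(x;y,\cdot)=C_\nu\,y^{-1/2}x^p(x+y)^{-p-1/2}\mathcal L_n(w+\beta z;\cdot).
$$
For $a>0$ we have $\log(1+a/z)=\int_0^\infty e^{-zt}(1-e^{-at})dt/t$. Hence $\{1+w/(\beta z)\}^{\bar p}$ is the Laplace transform of a positive measure on $[0,\infty)$. Therefore $(w+\beta z)^{\bar p}e^{-\theta(w+\beta z)}$ is a positive mixture of functions $z^{\bar p}e^{-\theta'z}$ with $\theta'>0$. By \eqref{key},
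$$
y^{-1/2}x^p(x+y)^{-p-1/2}z^{\bar p}e^{-\theta'z}=x^{\bar p}\int_0^\infty e^{-(\theta'+\xi)x}\,\varphi(\xi y)e^{-\kappa\theta'y}\,d\xi .
$$
Finally, $\varphi(\xi y)e^{-\kappa\theta'y}=\Phi(\lambda)q_\lambda(\xi y)$ with $\lambda=\kappa\theta'/\xi$. This proves \eqref{mix}.

Integrating \eqref{mix} in $y_1,\dots,y_n$ shows that $x^{\bar p}e^{-\theta x}d\mu_n$ is a probability measure. We then mix over $x_1$. Thus $(X_1,\dots,X_n)$ is a mixture of independent rescaled variables of the form $\pm\sqrt Y$.

\emph{Step 3: the lower bound in (i).} Let $A(y)=yq_\lambda'(y)+\frac12q_\lambda(y)$. The density of $\sqrt Y$ has derivative $4A(x^2)$. By Lemma \ref{l:cost}(a), its cost is at most $1+2\int A_+$.

Let $\psi$ be smooth with compact support in $(0,\infty)$. Then $\int\psi A=-E\{Y\psi'(Y)\}-\frac12E\psi(Y)$. Integration by parts in the gamma law gives
$$
E\{Y^0\psi'(Y)\}=E\left[\{(1+\lambda)Y^0-\tfrac12\}\psi(Y)\right].
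$$
Put $T=\sum_iV_iJ'(V_i)/J(V_i)$. We use twice the Mecke formula $E\{\psi(Y)\sum_if(V_i)\}=\int f(y)E\psi(Y+y)J(y)dy/y$. Since $J(0)=J(\infty)=0$, it gives
$$
E\Big\{\psi'(Y)\sum_iV_i\Big\}=\int J(y)E\psi'(Y+y)dy=-\int J'(y)E\psi(Y+y)dy=-E\{T\psi(Y)\}.
$$
Thus $\int\psi A=E[\{T-(1+\lambda)Y^0\}\psi(Y)]$, and so $\int A_+\le ET_+$. We bound $ET_+$ in two ways.

First, $2ET_+\le2\int(J')_+\le2\int(k')_+\le\Delta$.

Second, $ET=\int J'=0$, so that $2ET_+\le\sqrt I$, where
$$
I=\mathrm{Var}(T)=\int J(y)\{yJ'(y)/J(y)\}^2dy/y .
$$
Suppose that $\kappa<1$. Then $k'(y)/y=p\int_\kappa^1e^{-ty}dt$ is decreasing, so $d(y):=yk'(y)/k(y)$ lies in $[0,2]$. Hence $(yJ'/J)^2=(d-\lambda y)^2\le2d+\lambda^2y^2$, and
$$
I\le2\int k'+D\int\lambda^2ye^{-\lambda y}dy=3D=3\Delta/2 .
$$
Suppose that $\kappa>1$, and put $\epsilon=\kappa-1$ and $\lambda'=1+\lambda$. Then $J(y)=pe^{-\lambda'y}(1-e^{-\epsilon y})$. We have $yJ'/J=d-\lambda'y$, where now $d(y)=\epsilon y/(e^{\epsilon y}-1)\in[0,1]$. Using $(d-\lambda'y)^2\le d+\lambda'^2y^2$, we get
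$$
I\le p\left\{\frac\epsilon{\lambda'+\epsilon}+1-\frac{\lambda'^2}{(\lambda'+\epsilon)^2}\right\}\le\frac{3p\epsilon}{1+\epsilon}=3\Delta/2 .
$$
If $\kappa=1$, then $T=0$. In all cases the cost is at most $1+\min\{\Delta,\sqrt{3\Delta/2}\}$, and Lemma \ref{l:cost}(b) gives the lower bound. In particular, $g^*>0$.

\emph{Step 4: admissible functions.} Apply Lemma \ref{l:cond} with $\phi_j=\alpha\beta^{j-1}$. Replace $s$ by $(\nu-2)\alpha s$ and $e_t$ by $(\nu-2)\alpha\beta^te_t$. We find that
\begin{equation}\label{hS}
s^{-1/2}(1+s)^{-p-1/2}\prod_{t=1}^NS_t^p(S_t+e_t)^{-p-1/2},\qquad S_t=1+\kappa s+\kappa\sum_{j<t}e_j ,
\end{equation}
is admissible for all positive $e_1,\dots,e_N$.

Now fix $N\ge0$ and $c,\theta>0$. Use $N$ values equal to $c$, then one value $M$, and then $N'=\lfloor2\theta M\rfloor$ values that tend to zero. In this limit, the last $N'+1$ factors are proportional to
$$
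S_{N+1}^p\,(1+S_{N+1}/M)^{-p-1/2}\,\{1+S_{N+1}/(\kappa M)\}^{-N'/2}.
$$
As $M\to\infty$, this converges to $S_{N+1}^pe^{-\theta S_{N+1}/\kappa}$. The convergence is dominated. Indeed, for any fixed $l\ge1$ and large $M$, Bernoulli's inequality bounds the last factor by $\{1+\theta S_{N+1}/(2\kappa l)\}^{-l}$. Hence $h(s)e^{-\theta s}$ is admissible for every $\theta>0$, where
\begin{align}
h(s)&=s^{-1/2}(1+s)^{-1/2}\left(\frac{1+\kappa s}{1+s}\right)^pR(1+\kappa s),\label{hR}\\
R(x)&=\prod_{j=1}^N\frac{(x+j\kappa c)^p}{\{x+j\kappa c+(1-\kappa)c\}^{p+1/2}} .\nonumber
\end{align}

\emph{Step 5: a growth restriction.} Let $\bar h(s)=\int_0^sh$. We show that
\begin{equation}\label{dbl}
\log\{\bar h(Ks)/\bar h(s)\}\le\log2+16K/g^{*2}\qquad\text{for all }s>0,\ K\ge1 .
\end{equation}
Let $m(\theta)$ be the mean of the law proportional to $h(s)e^{-\theta s}$. Its variance is $-m'(\theta)$. Suppose that this variance were less than $g^{*2}m^2/8$. With $\epsilon=g^*/\sqrt2$, Chebyshev's inequality would give mass at least $3/4$ to the interval $[(1-\epsilon)m,(1+\epsilon)m]$. Then \eqref{adm} would give $\frac34g^*\le1-\sqrt{(1-\epsilon)/(1+\epsilon)}\le\epsilon$, which is false.

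Hence $(1/m)'\ge g^{*2}/8$, and so $m(\theta)\le8/(g^{*2}\theta)$. For $\theta=16/(g^{*2}s)$, Markov's inequality puts at least half of the mass on $(0,s]$. Therefore
$$
e^{-\theta Ks}\bar h(Ks)\le\int_0^\infty h(x)e^{-\theta x}dx\le2\bar h(s),
$$
which is \eqref{dbl}.

\emph{Step 6: the upper bound in (i).} It suffices to make the left-hand side of \eqref{dbl} at least $c_0\Delta-C_0$, where $c_0>0$, $C_0$ and $K$ are universal. Since $g^*\le1$, this yields $g^{*2}(1+\Delta)\le C^2$.

For $\kappa\ge1$, take $N=0$. The function $\{(1+\kappa s)/(1+s)\}^p$ is nondecreasing. Comparing the intervals $(0,1]$ and $[2,3]$, we get
$$
\frac{\bar h(3)}{\bar h(1)}\ge\frac1{2\sqrt{12}}\left\{1+\frac{\kappa-1}{3(1+\kappa)}\right\}^p\ge\frac{e^{\Delta/24}}{2\sqrt{12}} .
$$

For $\kappa<1$, express $h$ in the variable $\sigma=\kappa s$. It is proportional to
$$
\sigma^{-1/2}(\kappa+\sigma)^{-1/2}\left(\frac{1+\sigma}{\kappa+\sigma}\right)^pR(1+\sigma),
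$$
and the $p$th power lies in $[1,\kappa^{-p}]$. Comparing $\sigma\in(0,1]$ with $\sigma\in[K-1,K]$, we get
\begin{equation}\label{gain}
\log\frac{\bar h(K/\kappa)}{\bar h(1/\kappa)}\ge\min_{[K,K+1]}\log R-\max_{[1,2]}\log R-(p+\tfrac12)\log\frac1\kappa-\log(2K+2).
\end{equation}
Moreover, since $p(1-\kappa)=\kappa D$,
$$
(\log R)'(x)=\sum_{j=1}^N\frac1{x+j\kappa c+(1-\kappa)c}\left(\frac{\kappa Dc}{x+j\kappa c}-\frac12\right).
$$
Fix a universal $\kappa_0\le1/10$ such that $\frac32\kappa\log(1/\kappa)/(1-\kappa)\le1/600$ for all $\kappa\le\kappa_0$.

If $\kappa\le\kappa_0$, take $K=3$, $c=5$ and $N=\lfloor1/(5\kappa)\rfloor\ge1/(10\kappa)$. For $x\in[1,4]$, each bracket is at least $\kappa D-1/2\ge\kappa D/3$, and each denominator in front of it is at most $10$. Thus $(\log R)'\ge D/300$ on $[1,4]$. Since $(p+\frac12)\log(1/\kappa)\le D/600$, the right-hand side of \eqref{gain} is at least $D/600-\log8$.

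If $\kappa_0<\kappa<1$, take $c=1$ and $N=K$, where $K$ is a fixed integer with $\kappa_0\log\{(K+1)/3\}\ge6$. For $x\in[1,K+1]$,
$$
(\log R)'(x)\ge\kappa D\sum_{j=1}^K(x+j)^{-2}-\frac K2\ge\frac{\kappa_0D}{3(x+1)}-\frac K2 .
$$
So the first two terms on the right of \eqref{gain} contribute at least $2D-K^2/2$. Since $p\log(1/\kappa)\le D$, the right-hand side is at least $D$ minus a universal constant. As $D=\Delta/2$, this proves (i).

\emph{Step 7: proof of (ii).} It suffices to find a continuous admissible function which, multiplied by $s^{1/2}$, is increasing somewhere.

If $\kappa>1+1/\nu$, take $N=0$ in \eqref{hR}. The logarithmic derivative of $s^{1/2}h(s)e^{-\theta s}$ at $s=0$ is $p\kappa-p-\frac12-\theta$. It is positive for small $\theta$.

If $\kappa<\nu^2/(\nu+2)^2$, use \eqref{hS} with $e_t=\kappa^{-1/2}S_t(s_0)$. Then $S_t(s_0)=(1+\kappa s_0)(1+\sqrt\kappa)^{t-1}$. Multiply \eqref{hS} by $s^{1/2}$. The derivative of its logarithm with respect to $\log s$, at $s_0$, is
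$$
-\frac{(p+\frac12)s_0}{1+s_0}+\frac{\kappa s_0}{1+\kappa s_0}\cdot\frac{p-\sqrt\kappa/2}{1+\sqrt\kappa}\sum_{t=1}^N(1+\sqrt\kappa)^{1-t}.
$$
As $s_0,N\to\infty$, this tends to $p/\sqrt\kappa-p-1>0$.

\emph{Step 8: proof of (iii).} Let $\kappa>1$. Let $W$ have density proportional to $|w|^\nu e^{-w^2/2}$, and let $Z$ be an independent standard normal variable. With $d=(1+\lambda)/(\kappa+\lambda)$, put $U=\sqrt{1-d}\,W+\sqrt d\,Z$. Conditioning on $W$ gives
$$
Ee^{-uU^2/2}=(1+u)^{-p-1/2}(1+du)^p .
$$
Hence $U^2$ has the law of $2(1+\lambda)Y$. Let $q$ be the density of $|U|$, and let $\psi$ be as in Step 3. Differentiating $E\psi(t|U|)$ at $t=1$, by rescaling both $W$ and $Z$, gives $E\{|U|\psi'(|U|)\}=E\{(W^2+Z^2-\nu-2)\psi(|U|)\}$. Consequently
$$
\int\psi(x)\,xq'(x)\,dx=E\{(\nu+1-W^2-Z^2)\psi(|U|)\}.
$$
By Lemma \ref{l:cost},
$$
1/g_{tc}\le1+E(\nu+1-\chi^2_{\nu+2})_+\sim\sqrt{\nu/\pi},
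$$
where the equivalence follows from the central limit theorem and uniform integrability.

Conversely, take $N=0$ in \eqref{hR} and put $s=u/\sqrt\kappa$. Then $h(s)e^{-\theta s}$ is proportional to $u^{-1/2}(1+u/\sqrt\kappa)^{-1/2}e^{\ell(u)}$, where
$$
\ell(u)=p\log\frac{1+u\sqrt\kappa}{1+u/\sqrt\kappa}-\frac{\theta u}{\sqrt\kappa}.
$$
Choose $\theta>0$ such that $\ell'(1)=0$. The function $\ell$ is concave, and
$$
-\ell''(u)/p=(u+\kappa^{-1/2})^{-2}-(u+\kappa^{1/2})^{-2}\longrightarrow u^{-2},
$$
locally uniformly. By Laplace's method, the normalized density at $u=1$ is equivalent to $\sqrt{p/(2\pi)}$. Shrinking the band in \eqref{adm} to the point $1$ shows that this density is at most $1/(2g^*)$. Hence $g^*\le\{1+o(1)\}\sqrt{\pi/\nu}$. Since $g_{tc}\le g^*$, this completes the proof.
\end{proof}

\end{document}
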